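# Near-Linear Memory Suffices for Bandits with Heavy-tailed Martingale Noise, but Not with Lighter Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose expected reward function lies in an arbitrary known class $\mathcal F$ of uniformly bounded functions. We ask how many bits a learner must carry between rounds to be nearly optimal. Computation is unrestricted, and the learner has a read-only random tape. Suppose the noise is a martingale difference sequence with bounded conditional $(1+\epsilon)$-th moments. For $\epsilon\in(0,1]$, we convert any algorithm into one that stores $\widetilde O(\log|\mathcal F|)$ bits. For every reward function, its worst-case regret over the noise grows by only a polylogarithmic factor and an additive constant. For infinite classes, a sequential dimension replaces $\log|\mathcal F|$. The range of $\epsilon$ is sharp. For every $\epsilon>1$, and for Gaussian noise, we construct classes whose functions and arms have $k$-bit names, yet every learner with $k^{2-\beta}$ bits is polynomially suboptimal, where $\beta>0$ is any fixed constant.

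## 1. Introduction

In a structured bandit problem, a learner repeatedly plays an arm $x_t\in\mathcal X$ and receives a reward $y_t$ with mean $\mu(x_t)$. The function $\mu$ is an unknown member of a known class $\mathcal F$. Multi-armed, linear and Lipschitz bandits are all of this form. Performance is measured by the expected regret

$$\mathbb E\sum_{t=1}^T\Delta(x_t),\qquad \Delta(x)=\sup_{x'}\mu(x')-\mu(x).$$

To allow heavy tails, we assume only that, for some $\epsilon>0$,

$$\mathbb E[y_t\mid \text{past},x_t]=\mu(x_t),\qquad \mathbb E\big[|y_t-\mu(x_t)|^{1+\epsilon}\mid\text{past},x_t\big]\le1. \tag{1}$$

This conditional form is customary for heavy-tailed linear bandits (Shao et al., 2018). It includes rewards that are i.i.d. for each arm.

Lu et al. (2019) gave two algorithms with the optimal regret exponent for heavy-tailed Lipschitz bandits. One keeps running sums but needs raw moments. The other needs only central moments but stores its history. They asked whether one algorithm can have both advantages. Behind this lies a general question: *how much of its history does an optimal learner need?*

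For a particular class, one can try to streamline a particular algorithm. For general classes there is reason for pessimism. In learning from random examples, a hypothesis described by $k$ bits can require $\Omega(k^2)$ bits of memory or exponentially many samples (Raz, 2016). We show that for bandits the answer changes exactly at the second moment.

- **For $\epsilon\le1$, near-linear memory always suffices** (Theorem 2). Every class admits a learner that is minimax optimal under (1), up to polylogarithmic factors, and stores about as many bits as are needed to name one hypothesis.
- **For $\epsilon>1$, near-quadratic memory can be necessary** (Theorem 3). Lighter tails permit smaller regret, but attaining it can require keeping almost the whole history.
- **The loss from forgetting is always limited** (Theorem 1). For finite classes and every $\epsilon>0$, near-linear memory costs at most a factor $\widetilde O(\log|\mathcal F|)$. This holds even against algorithms designed only for i.i.d. rewards.

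As in Raz's lower bound, memory means the state kept between rounds. We make no claim about running time or scratch space. For finitely many arms and i.i.d. rewards, a short stored seed can replace the random tape (Corollary 2).

## 2. Related Work

We review the closest results and credit the ideas that we use.

### 2.1. Learning with Limited Memory

Small-space algorithms are known for light-tailed multi-armed bandits (Liau et al., 2018) and Lipschitz bandits (Zhu & Huang, 2025; Lyu & Huang, 2026). They rely on the structure of those problems. The theory of arbitrary classes (Foster et al., 2021; Hanneke & Wang, 2024; Brukhim et al., 2025) does not constrain memory.

Marsden et al. (2022) proved a memory lower bound for convex optimization that is superlinear in the dimension, though below the description length of the objective. To our knowledge, Theorem 3 is the first lower bound for non-contextual stochastic bandits that polynomially exceeds the description lengths of both hypotheses and arms. It divides time into segments, following Borodin & Cook (1982). It also uses the observation that many weak queries can be more useful than a few exact ones (Gavinsky et al., 2019; Ben-David & Blais, 2020).

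Remembering only wrong predictions is a classical idea (Littlestone, 1988; Floyd & Warmuth, 1995; Roth & Roughgarden, 2010). Our predictor is essentially the real-valued one of Rakhlin et al. (2015). Our warm-up adapts the halving argument of Hegedűs (1995).

### 2.2. Learning with Heavy-tailed Distributions

Bubeck et al. (2013) introduced robust mean estimators to bandits. One-pass methods exist for heavy-tailed convex estimation (Das et al., 2024) and linear bandits (Wang et al., 2025). The latter keeps a $d\times d$ matrix, but is fast and permits changing arm sets, so it is not directly comparable with our result. The randomized telescoping sum that we use to remove bias follows Rhee & Glynn (2015).

## 3. Heavy-tailed Bandits with Limited Memory

After fixing the model, we give a simple reduction, then the nearly lossless one, and then the lower bound.

### 3.1. Preliminaries

Write $p=1+\epsilon$ and $q=p/\epsilon$. Constants $C$, and those in $O(\cdot)$, may depend on $\epsilon$. We take $\mathcal X$ to be countable. For continuous functions on a compact metric space, passing to a dense subset loses nothing.

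Assume $T\ge2$, and that $|\mu|\le B$ and $\Delta\le G$ for all $\mu\in\mathcal F$, where $1\le G\le B$. The notation $\widetilde O$ hides powers of $\log(BT)$. Set $J=\lceil3\log_2(2GT)\rceil$, so that

$$GT(3T+J)2^{-J}\le1. \tag{2}$$

An *environment* generates rewards satisfying (1). It sees the arms played and may have private state and randomness. It does not see the learner's tape. Let $R_A(\mu)$ be the supremum of the expected regret of an algorithm $A$ over environments with mean function $\mu$. Let $R^{\rm iid}_A(\mu)$ be the supremum over those whose rewards are i.i.d. for each arm. The minimax regret is $R^*=\inf_A\sup_{\mu\in\mathcal F}R_A(\mu)$.

An *$m$-bit learner* has a state $S_t\in\{0,1\}^m$ and a read-only random tape $\omega$. Its arm is an arbitrary measurable function of $(t,S_t,\omega)$, and its next state is one of $(t,S_t,\omega,y_t)$.

The *sequential fat-shattering dimension* of $V\subseteq\mathcal F$ at scale $r$ is defined recursively. We set $\mathrm{fat}_r(\varnothing)=-1$, and $\mathrm{fat}_r(V)\ge0$ for nonempty $V$. Further, $\mathrm{fat}_r(V)\ge n+1$ if, for some $x$ and $a$, both

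$$\{f\in V:f(x)\ge a+r\}\quad\text{and}\quad\{f\in V:f(x)\le a-r\}$$

have dimension at least $n$. Dimension $n$ yields $2^n$ functions that are pairwise $2r$-separated in the sup norm. Our memory bound involves

$$D=\inf_{r>0}\{\mathrm{fat}_r(\mathcal F)+Tr^q\}\le\log_2|\mathcal F|.$$

Both reductions read rewards only through the following finite-precision median of means. Here $\epsilon\le1$, $r\in(0,1]$ and $\Gamma_r=r\mathbb Z\cap[-B-1,B+1]$.

> **Algorithm 1: Measure$(x,r)$**
>
> 1. Set $b=\lceil32^{1/\epsilon}(4/r)^q\rceil$. Play $x$ in $2J+1$ groups of $b$ rounds.
> 2. Clip each reward to $[-B-16b,B+16b]$ and round it to the nearest multiple of $r/2$. Keep only the group sums.
> 3. Return the point of $\Gamma_r$ nearest to the median of the group averages.

### 3.2. Warm-up: Simulation with Restarts

Given an algorithm $A$, we can feed it predicted rewards and use real rewards only to check the predictions. The history of $A$ can then be regenerated from the tape. When a prediction is refuted, we record the refutation and restart $A$.

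**Theorem 1.** *Let $\epsilon>0$ and let $\mathcal F$ be finite. For every algorithm $A$, there is a learner $A'$ with $\widetilde O(\log(2|\mathcal F|))$ bits such that, for all $\mu\in\mathcal F$,*

$$R_{A'}(\mu)\le CJ^{C}\log(2|\mathcal F|)\,\big(R^{\rm iid}_A(\mu)+1\big).$$

The factor $\log|\mathcal F|$ counts the restarts. In a model with $d$ parameters it is of order $d$, so this reduction can be far from optimal.

### 3.3. Improved Method: Simulation without Restarts

To avoid restarts, we must give $A$ rewards that have the correct mean although they are almost entirely predicted. We maintain predictions at the accuracies

$$r_j=\tfrac14(2J)^{-1/p}\,2^{-j/q},\qquad 0\le j<J.$$

Level $j$ is consulted with probability $2^{-j}$ and receives weight $\pm2^j$. The resulting rewards are themselves heavy-tailed, which $A$ already tolerates.

For $V\subseteq\mathcal F$, write $V[x,a,r]=\{f\in V:|f(x)-a|\le r\}$.

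> **Algorithm 2: Lazy Simulation of $A$**
>
> Initialize $V_0=\dots=V_{J-1}=\mathcal F$ and an empty list of records. In each simulated round $t$:
>
> 1. Obtain an arm $x$ from $A$.
> 2. For $j=0,\dots,J-1$:
>    - Let $a$ be the smallest maximizer of $\mathrm{fat}_{r_j}(V_j[x,a,r_j])$ over $a\in\Gamma_{r_j}$.
>    - Let $v=\mathrm{Measure}(x,r_j)$.
>    - If $|v-a|<4r_j$, set $g_j=a$. Otherwise set $g_j=v$, record $(t,j,v)$, and replace $V_j$ by $V_j[x,v,r_j]$.
>    - Toss a fair coin. On tails, set $\ell=j$ and leave the loop.
> 3. If all $J$ coins were heads, set $\ell=J$ and $g_J=g_{J-1}$.
> 4. Give $A$ the reward $\tilde y=2^\ell g_\ell-\sum_{j<\ell}2^jg_j$.
>
> Stop after $T$ real pulls.

The coins and the randomness of $A$ come from separate parts of the tape. The learner stores the records, its current position, and the workspace of Measure. Everything else is recomputed, since a call without a record always has $g_j=a$. The list has room for $C(J^{1/\epsilon}(D+1)+J^2)$ records. If it overflows, the learner plays arbitrarily from then on.

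**Theorem 2.** *Let $\epsilon\in(0,1]$. For every class $\mathcal F$ and algorithm $A$, Algorithm 2 is a learner $A'$ with*

$$O\big((D+1)\log^{2+1/\epsilon}(BT)\big)$$

*bits such that, for all $\mu\in\mathcal F$,*

$$R_{A'}(\mu)\le C\log^{2+1/\epsilon}(GT)\,R_A(\mu)+1.$$

Take $A$ to be nearly minimax, and bound $\mathrm{fat}_r$ by the logarithm of a sup-norm covering number at radius $r/2$. This gives the following.

**Corollary 1.** *For $\epsilon\in(0,1]$, regret $\widetilde O(R^*+1)$ is attainable with:*

1. *$\widetilde O(\log(2|\mathcal F|))$ bits for every finite class;*
2. *$\widetilde O(d)$ bits for every class parametrized by $[0,1]^d$ through a map that is $\mathrm{poly}(T)$-Lipschitz in the sup norms;*
3. *$\widetilde O(T^{d_c/(d_c+q)})$ bits for every class of 1-Lipschitz functions on a fixed metric space of covering dimension $d_c$.*

**Remark.** The regret overhead does not involve $B$, so shifting the rewards affects only the memory, and only polylogarithmically.

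The memory bound is nearly tight in the worst case. For $w\in\{0,1\}^k$, take $k$ arms with means $w_i/2$, and for each $v\in\{0,1\}^k$ an arm with mean $\mathbb 1\{v=w\}$. Then $R^*=\widetilde O(k)$. With a fixed tape, an $m$-bit learner can reach at most $T2^m$ arms. Its worst-case regret is therefore at least $T/4$ when $m\le k-\log_2(2T)$.

**Corollary 2.** *Suppose $\mathcal X$ is finite and the actual rewards are i.i.d. for each arm. In Theorems 1 and 2, the tape can be replaced by a stored random seed of $\log_2|\mathcal X|+O(\log(BT))$ bits. The regret bounds increase by at most 5.*

### 3.4. Lower Bound

A correction of size $r$ can be delivered to $A$ with probability about $r^q$, and measuring it costs about $r^{-\max(q,2)}$ pulls. These quantities balance only when $\epsilon\le1$. The next theorem shows that no other method avoids this restriction.

**Theorem 3.** *For every $\epsilon>1$ and $\beta\in(0,1)$, there is $c>0$ with the following property. For arbitrarily large $k$, there are a finite arm set $\mathcal X$, a finite class $\mathcal F$ with values in $[-4,4]$, and a horizon $T\le k^2$ such that:*

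1. *$\log_2|\mathcal X|+\log_2|\mathcal F|\le k$;*
2. *$R^*\le Tk^{-c}$;*
3. *every learner with at most $k^{2-\beta}$ bits has expected regret at least $cT$ for some $\mu\in\mathcal F$, under i.i.d. Gaussian noise satisfying (1).*

**Remark.** Part 2 covers all noise satisfying (1), while part 3 uses only Gaussian noise. The separation therefore holds in every noise model between these two. Since $k^{2-\beta}\ge T^{1-\beta/2}$, the memory required is nearly the length of the history.

## 4. Analysis

We use two standard inequalities. For martingale differences $d_i$ and $1\le p\le2$,

$$\mathbb E\Big|\sum_i d_i\Big|^p\le2\sum_i\mathbb E|d_i|^p \tag{3}$$

(von Bahr & Esseen, 1965). For i.i.d. standard Gaussians $\xi_t$ and predictable coefficients with $\sum_t a_t^2\le v$,

$$\Pr\Big(\sum_ta_t\xi_t\ge z\Big)\le e^{-z^2/(2v)},\qquad z\ge0. \tag{4}$$

Say that a call to Measure$(x,r)$ *fails* if its output differs from $\mu(x)$ by more than $r$.

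**Lemma 1.** *Measure$(x,r)$ uses $O(Jr^{-q})$ pulls and $O(J\log(2B/r))$ bits. Given the past, it fails with probability at most $2^{-J}$.*

*Proof.* Condition on the history before a group. By (3), its unmodified average has error above $r/4$ with probability at most $2b^{-\epsilon}(4/r)^p\le1/16$. By Markov's inequality, some reward in it is clipped with probability at most $1/16$. If neither event occurs, its stored average has error at most $r/2$.

At least $J+1$ groups are bad with probability at most $\binom{2J+1}{J+1}8^{-J-1}\le2^{-J}$. The final rounding adds at most $r/2$. The resource bounds are immediate. ∎

### 4.1. Proof of Theorem 1

Let $\varsigma=1$ if $p\le2$, and $\varsigma=1/\|N(0,1)\|_p$ otherwise. For $p>2$ the noise has variance at most one, so we run Measure with $\epsilon=1$. Put $\bar q=\max(q,2)$ and $\rho_j=\varsigma2^{-j/\bar q}/(8J)$.

**The learner.** Start with $V=\mathcal F$. In each phase, let $\hat\mu$ be the pointwise median of $V$, and start a fresh copy of $A$. Answer its arm $x_t$ with $\hat\mu(x_t)$ if $p\le2$. If $p>2$, answer with $\hat\mu(x_t)+\varsigma\xi_t$, where $\xi_t$ is a standard Gaussian from the tape.

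In each simulated round, draw an independent level $j$ with $\Pr(j\ge i)=2^{-i}$. Abort if $j\ge J$. Otherwise let $v=\mathrm{Measure}(x_t,\rho_j)$. If $|v-\hat\mu(x_t)|>\rho_j$, record the round and $v$, replace $V$ by $V[x_t,v,\rho_j]$, and begin a new phase.

Unless a call fails, each update retains $\mu$ and at least halves $V$. Hence $\log_2|\mathcal F|$ records suffice. The records and the tape determine the simulation, which gives the memory bound.

**The regret.** An abort or failure occurs with probability at most $2T2^{-J}$. By (2), this contributes at most one to the regret, so we stop the process at the first such event.

Fix a phase and put $\delta=\mu-\hat\mu$. The phase continues beyond round $t$ only if $|\delta(x_t)|\le2\rho_j$. The reverse inequality has probability at least

$$\min\Big\{1,\tfrac12\big(|\delta(x_t)|/2\rho_0\big)^{\bar q}\Big\}\ge\pi(x_t),\qquad \pi(x):=\min\{1,(2J|\delta(x)|/\varsigma)^{\bar q}\}.$$

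A simulated round uses $O(J^{C})$ pulls in expectation, independently of its arm. The regret of the phase is therefore at most $CJ^CW$, where

$$W=\sum_{t\le T}\mathbb E\Big[\Delta(x_t)\prod_{u<t}(1-\pi(x_u))\Big]$$

and the expectation refers to the uninterrupted simulation of $A$.

For $p\le2$, consider i.i.d. rewards equal to $\hat\mu(x)+\delta(x)/\pi(x)$ with probability $\pi(x)$, and to $\hat\mu(x)$ otherwise. Their mean is $\mu(x)$. Their central $p$-th moment is zero if $\pi\in\{0,1\}$, and otherwise at most

$$|\delta|^p+\pi^{1-p}|\delta|^p\le2(2J)^{-p}\le1.$$

The sum $W$ is the regret of $A$ in this environment up to the first exceptional reward. Thus $W\le R_A^{\rm iid}(\mu)$.

For $p>2$, put $Q_t=\sum_{u<t}\delta(x_u)^2/\varsigma^2$. The product in $W$ is at most $e^{-4J^2Q_t}$. The likelihood ratio of Gaussian rewards with mean $\mu$ to the simulated rewards is

$$\Lambda_t=\exp\Big(\sum_{u<t}\delta(x_u)\xi_u/\varsigma-Q_t/2\Big).$$

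The Gaussian exponential martingale gives $\mathbb E[e^{-4J^2Q_t}\Lambda_t^{-J}]\le1$. Since $1\le2\Lambda_t+(2\Lambda_t)^{-J}$, we obtain $W\le2R_A^{\rm iid}(\mu)+GT2^{-J}$.

Summing over at most $1+\log_2|\mathcal F|$ phases proves the theorem. ∎

### 4.2. Proof of Theorem 2

Fix $\mu$ and an environment, and extend the environment beyond time $T$ with noiseless rewards. Define an *ideal process* that runs Algorithm 2 for $T$ simulated rounds, with three changes:

- A failed measurement is replaced by the grid point nearest to $\mu(x)$.
- If $\ell=J$, then $g_J=\mu(x)$.
- The list has unlimited room.

In this process, $\mu\in V_j$ at all times, and every $g_j$ with $j<J$ satisfies

$$|g_j-\mu(x)|\le4r_j. \tag{5}$$

**Lemma 2.** *In the ideal process, the rewards given to $A$ come from an environment satisfying (1) with mean function $\mu$.*

*Proof.* Treat the original environment, the sets $V_j$ and the coins as parts of a new environment. It receives the arms of $A$ but not the randomness of $A$.

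Condition on everything before a simulated round, and on its arm $x$. Let $\zeta_j=1$ if coin $j$ is tails and $\zeta_j=-1$ otherwise. The coefficients in $\tilde y$ sum to one, and $g_J=\mu(x)$. Hence

$$\tilde y-\mu(x)=\sum_{j<J}d_j,\qquad d_j=\mathbb 1\{\ell\ge j\}\,2^j(g_j-\mu(x))\,\zeta_j.$$

Coin $j$ is first used after $g_j$ has been determined, so the $d_j$ are martingale differences. By (5) and the identity $p/q=p-1$,

$$\mathbb E|d_j|^p\le2^{-j}2^{jp}(4r_j)^p=\frac1{2J}.$$

Inequality (3) completes the proof. ∎

**Lemma 3.** *With probability at least $1-J2^{-J}$, the ideal process creates $O(J^{1/\epsilon}(D+1)+J^2)$ records.*

*Proof.* Suppose a record is created at level $j$, and that $n=\mathrm{fat}_{r_j}(V_j)$ is finite. The values at $x$ of the sets $V_j[x,v,r_j]$ and $V_j[x,a,r_j]$ are separated by at least $2r_j$. If the first set had dimension $n$, so would the second, by the choice of $a$. Then $V_j$ would have dimension at least $n+1$, a contradiction.

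Each record therefore lowers the dimension, which stays nonnegative because $\mu\in V_j$. So level $j$ creates at most $\mathrm{fat}_{r_j}(\mathcal F)$ records.

Choose $r$ with $\mathrm{fat}_r(\mathcal F)+Tr^q\le D+1$. The levels with $r_j\ge r$ create at most $J(D+1)$ records.

The number of visits to level $j$ is binomial with mean $T2^{-j}$. By the Chernoff bound, it exceeds $6T2^{-j}+J$ with probability at most $2^{-J}$. Outside these events, since $2^{-j}=(r_j/r_0)^q$, the levels with $r_j<r$ create at most

$$12T(r/r_0)^q+J^2=O\big(J^{1/\epsilon}(D+1)+J^2\big)$$

records. ∎

Each record takes $O(\log(BT))$ bits. Together with Lemma 1, this gives the memory bound.

The number of pulls in an ideal round depends only on that round's coins. Its expectation is

$$\bar n=\sum_{j<J}2^{-j}\,O(Jr_j^{-q})=O(J^{2+1/\epsilon}).$$

These coins are independent of the arm. By Lemma 2, all the ideal pulls together have expected regret at most $\bar nR_A(\mu)$.

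The actual pulls form a prefix of the ideal pulls unless a measurement fails, some round has $\ell=J$, or the list overflows. There are at most $2T$ measurements in expectation. These events thus have total probability at most $(2T+T+J)2^{-J}$. By (2), they contribute at most one to the regret. ∎

### 4.3. Proof of Corollary 2

We follow Newman (1991). Given the tape, the expected regret depends only on the gaps and on the output law of Measure for each arm and level. Each such law has $\mathrm{poly}(BT)$ atoms.

Partition the i.i.d. environments into $\exp(|\mathcal X|\,\mathrm{poly}(BT))$ cells. Within a cell, the gaps differ by at most $1/T$, and the output laws differ by at most $1/(GT^2)$ in total variation. For any tape, the expected regret varies by at most 2 within a cell.

Choose one environment from each cell. By Hoeffding's inequality and a union bound, some list of $|\mathcal X|\,\mathrm{poly}(BT)$ tapes reproduces all their expected regrets to within 1. The seed is a uniform index into this fixed list. ∎

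### 4.4. Proof of Theorem 3

Rescale so that the noise has conditional $L_p$ norm at most $\kappa=\|N(0,1)\|_p$. Dividing all rewards by $\kappa$ at the end restores (1).

**Construction.** Let $N$ be a large prime and $\lambda=\lfloor N^{c_0}\rfloor$. Set

$$\alpha=\lambda^{-7p/(p-2)},\quad n_0=\lceil\lambda^2/\alpha\rceil,\quad \gamma=\frac{\lambda^3}{\sqrt N},\quad T=\lambda N^2,\quad m=\Big\lfloor\frac{\alpha^2N^2}{\lambda^5}\Big\rfloor .$$

Choose $c_0>0$ so small that $\lambda^{20}\alpha^{-2}\le N^{\beta/4}$. All asymptotics are as $N\to\infty$.

In the affine plane $\mathbb F_N^2$, take $\lambda^6$ parallel classes of lines, so that there are $P=\lambda^6N$ lines. Each class partitions the plane, and two distinct lines share at most one point.

A parameter $\theta=(s,w)$ consists of a real number $s_i$ for each point and a sign $w_u$ for each line. Put $C_0=4(\kappa+2)$. There are three kinds of arms.

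| Arm | Index | Mean |
|---|---|---|
| Probe | a point $i$ | $\gamma s_i$ |
| Read | a line $u$ and $z\in(C_0^{-1}\mathbb Z)^u$ with $\sum_i\lvert z_i\rvert^p\le N$ | $w_u\langle z,s\rangle/N$ |
| Guess | $v\in\{\pm1\}^P$ | $4\cdot\mathbb 1\{v=w\}$ |

We extend $z$ by zero outside $u$. Hölder's inequality gives $\|z\|_1\le N$, $\|z\|_2^2\le N$, and

$$\|z_S\|_2\le\alpha^{1/2-1/p}\sqrt N=\lambda^{-7/2}\sqrt N\qquad\text{whenever }|S|\le\alpha N. \tag{6}$$

This is where $p>2$ is needed.

Call $\theta$ *typical* if $\|s\|_\infty\le\sqrt\lambda$ and $N/2\le\sum_{i\in u}s_i^2\le4N$ for every line $u$. For typical $\theta$, the correct guess is optimal, and every other arm has gap between 2 and 6. The class $\mathcal F$ will be given by finitely many typical parameters.

One pass over the probes makes all lines readable, provided that its results are remembered.

**Lemma 4.** *Some algorithm has regret $O(N^2\log N)$ for every typical $\theta$ and every admissible noise.*

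*Proof.* Probe each point once, and round each reward randomly and without bias to an adjacent integer $\bar y_i$. For each line $u$, let $z=(\bar y_i/C_0)_{i\in u}$.

Since $\|\bar y_i\|_p\le\kappa+2$, the pair $(u,z)$ is an arm with probability at least $1-4^{-p}\ge15/16$. The sum $\sum_{i\in u}\bar y_is_i$ has mean at least $\gamma N/2=\lambda^3\sqrt N/2$ and variance $O(N)$. So $\langle z,s\rangle/N\ge\gamma/(4C_0)$ with probability $1-o(1)$.

Play $(u,z)$, if it is an arm, $O(\gamma^{-2})$ times. By Chebyshev's inequality, the sign of the total reward equals $w_u$ with overall probability at least $3/4$. Doing this for all lines takes $N^2+O(P\gamma^{-2})=O(N^2)$ pulls.

These bounds hold conditionally on any past. Repeat the procedure $O(\log N)$ times and take a majority vote for each line. This recovers $w$ with probability at least $1-1/T$. Play the resulting guess from then on. ∎

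Now fix an $m$-bit learner and its tape. Draw $s\sim N(0,I)$ and an independent uniform $w$. Let the noise variables $\xi_t$ be independent standard Gaussians.

Consider the *muted process*, in which all guesses have mean zero. It plays the same arms as the original process up to and including the first correct guess. Let $\tau$ be its transcript. Call a read *strong* if $|\langle z,s\rangle|\ge\lambda^2\sqrt N$.

Let $n_i$ be the number of probes of point $i$. Define

$$\hat s_i=\frac{\gamma\sum_{t:\,x_t=i}y_t}{1+\gamma^2n_i},\qquad \Psi_u=\max_{(u,z)\text{ played}}\langle z,s-\hat s\rangle^2,$$

where an empty maximum is zero. We first show that reads reveal little about $s$.

**Lemma 5.** *The expected number of lines with $\Psi_u>\lambda^2N$ is at most $4P/\lambda$.*

*Proof.* Condition on $w$. Let $\nu_t$ be the posterior of $s$ after round $t$. All observations are linear in $s$, so $\nu_t$ is Gaussian with covariance at most $I$.

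Let $\nu_t^0$ be obtained from the prior by applying Bayes' rule to the probes only. Then $\nu_T^0$ is a product Gaussian with mean $\hat s$ and variances at most one.

Consider the increments of $\mathbb E\log(\nu_t(s)/\nu_t^0(s))$.

- A probe contributes minus the KL divergence between the two predictive laws of its reward, which is nonpositive.
- A read contributes its conditional mutual information with $s$, which is at most $\|z\|_2^2/(2N^2)\le1/(2N)$.
- A guess contributes zero.

Hence $\mathbb E\,\mathrm{KL}(\nu_T\|\nu_T^0)\le T/(2N)=\lambda N/2$.

Fix the transcript and a parallel class. Under $\nu_T^0$, the variables $\Psi_u$ in this class are independent. Each satisfies $\mathbb Ee^{\Psi_u/(4N)}\le2T$, since it is a maximum of at most $T$ squared centered Gaussians of variance at most $N$. The variational formula for KL divergence gives

$$\frac1{4N}\,\mathbb E\sum_{u\text{ in the class}}\Psi_u\le\frac{\lambda N}2+N\log(2T)\le\lambda N.$$

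Sum over the classes and apply Markov's inequality. ∎

The next lemma is the only one that uses the memory bound. On most lines, a strong read must correlate with the noise of earlier probes, and the learner cannot remember enough of that noise.

**Lemma 6.** *The expected number of lines that receive a strong read is $o(P)$.*

*Proof.* For a time interval $W$, let $g_i^W$ be $\gamma$ times the sum of the noise over those probes of $i$ that fall in $W$ and are among its first $n_0$ probes. Write $g=g^{[1,T]}$.

By (4) and union bounds, the following hold with probability $1-o(1)$:

- $\|s\|_\infty\le\sqrt\lambda$.
- For every $n$, any $n$ consecutive probes of one point have total noise at most $\sqrt{\lambda n}$ in absolute value.
- Every read $(u,z)$, at any time $t$, has $|\langle z,g^{(t,T]}\rangle|\le\sqrt N$.

For the last item, the squared coefficients sum to at most $\gamma^2n_0\|z\|_2^2\le\lambda^6n_0$. We work on this event.

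Call a line *good* if $\Psi_u\le\lambda^2N$ and $\sum_{i\in u}n_i\le\lambda^2N$. At most a fraction $1/\lambda$ of each parallel class violates the second condition. By Lemma 5, it suffices to count good lines.

*Step 1: strong reads correlate with past noise.* We have $|g_i^W|\le\gamma\sqrt{\lambda n_i}$ and $|\hat s_i|\le2\gamma\sqrt{\lambda n_i}$. On a good line, $g^W$ and $\hat s-g$ therefore have Euclidean norm at most $3\lambda^{9/2}$. By (6), whenever $|S|\le\alpha N$,

$$|\langle z_S,g^W\rangle|\le3\lambda\sqrt N,\qquad|\langle z_S,\hat s-g\rangle|\le3\lambda\sqrt N. \tag{7}$$

A good line has at most $\alpha N$ points with $n_i>n_0$, and (7) covers them. At its other points,

$$|\hat s_i-g_i|\le\gamma^2n_0(|s_i|+|g_i|)\le2\gamma^2n_0\sqrt\lambda.$$

These points contribute at most $2\lambda^{13/2}n_0\le\sqrt N$ to $|\langle z,\hat s-g\rangle|$.

We now replace $s$ successively by $\hat s$, $g$ and $g^{[1,t)}$. A strong read of a good line at time $t$ must satisfy

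$$|\langle z,g^{[1,t)}\rangle|\ge(\lambda^2-6\lambda)\sqrt N. \tag{8}$$

*Step 2: recent noise is insufficient.* Divide time into at most $2\lambda^5/\alpha$ segments, each of length at most $\alpha N^2/\lambda^4$. Suppose that a segment starting at $t_0$ contains strong reads of $U=\lfloor\alpha N\rfloor$ distinct good lines. Choose one such read $z_u$, at time $t_u$, for each of these lines.

Delete from $z_u$ the points that $u$ shares with the other chosen lines. Fewer than $U$ points are deleted, and the resulting vectors $z_u'$ have disjoint supports. By (7) and (8), after changing signs where necessary,

$$\sum_u\langle z_u',g^{[1,t_u)}\rangle\ge\tfrac12U\lambda^2\sqrt N.$$

Disjointness and the Cauchy–Schwarz inequality bound the contribution of the segment itself:

$$\sum_u|\langle z_u',g^{[t_0,t_u)}\rangle|\le\sqrt{UN}\cdot\gamma\sqrt{\lambda\cdot\alpha N^2/\lambda^4}\le2U\lambda^{3/2}\sqrt N.$$

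So $Z=\sum_uz_u'$ satisfies

$$\|Z\|_2^2\le UN,\qquad\langle Z,g^{[1,t_0)}\rangle\ge\tfrac14U\lambda^2\sqrt N. \tag{9}$$

*Step 3: old noise cannot be remembered.* We bound the probability of (9) in the unconditioned process. Fix $\theta$ and the noise variables inside the segment. They are independent of the earlier noise.

The arms played in the segment are now determined by the state at $t_0$. Choosing this state, the $U$ rounds and the $U$ signs leaves at most $2^m(2T)^U$ candidates for $Z$.

For a fixed candidate, the squared coefficients of the earlier noise in $\langle Z,g^{[1,t_0)}\rangle$ sum to at most $\gamma^2n_0UN=\lambda^6n_0U$. By (4), event (9) has probability at most

$$2^m(2T)^U\exp\Big(-\frac{UN}{32\lambda^2n_0}\Big)\le2^m(2T)^U\exp\Big(-\frac{\alpha^2N^2}{128\lambda^4}\Big)=o(1/T).$$

With probability $1-o(1)$, every segment therefore has strong reads of fewer than $U$ good lines. Their total number is at most $2\lambda^5N=o(P)$. ∎

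**Lemma 7.** *The learner ever guesses $w$ with probability $o(1)$.*

*Proof.* Condition on $s$. For the analysis only, enlarge the transcript by revealing $w_u$ just before the first strong read of $u$.

Each revelation gives at most $\log2$ nats about $w$. Probes, guesses and strong reads then give none. Any other read gives at most half its squared mean, which is at most $\lambda^4/(2N)$. By independence of $s$ and $w$, the chain rule and Lemma 6,

$$I(w;\tau)\le I(w;\tau\mid s)\le o(P)+\frac{T\lambda^4}{2N}=o(P).$$

The transcript contains at most $T$ guesses. Fano's inequality for lists bounds the success probability by $(I(w;\tau)+\log2)/\log(2^P/T)=o(1)$. ∎

**Passing to a small class.** All the bounds above are uniform over learners and tapes. It remains to replace the prior $\Pi$ by a single finite class that works for all of them.

Let $\Lambda_\theta(\tau)$ be the likelihood of the muted transcript under $\theta$, divided by its average over $\Pi$. This function does not depend on the learner. Given $w$, each round gives at most $\gamma^2/2$ nats about $s$. Hence

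$$\mathbb E\log\Lambda_\theta(\tau)=I(\theta;\tau)\le P\log2+\gamma^2T/2\le\lambda^7N.$$

The negative part of $\log\Lambda_\theta(\tau)$ has expectation at most one. So $\Pr(\Lambda_\theta(\tau)>L)\le1/4$ for $L=\exp(4\lambda^7N+4)$.

Let $E_\tau$ be the set of typical parameters whose $w$ is not guessed in $\tau$. A draw from $\Pi$ is typical with probability $1-o(1)$. Lemma 7 therefore gives

$$\mathbb E_\tau\int_{E_\tau}\min\{\Lambda_\theta(\tau),L\}\,\Pi(d\theta)\ge\Pr\big(\theta\in E_\tau,\ \Lambda_\theta(\tau)\le L\big)\ge\tfrac23. \tag{10}$$

Consider the sets $E_\tau\cap\{\theta:\Lambda_\theta(\tau)>a\}$, over all possible transcripts and all $a>0$. The function $\log\Lambda_\theta(\tau)$ is a polynomial in $\theta$ of degree at most four. The set $E_\tau$ is a fixed set with at most $T$ values of $w$ excluded. This family therefore has VC dimension $\mathrm{poly}(N)$.

On a family of VC dimension $v$, a probability measure is approximated uniformly within $\delta$ by some sample of size $\mathrm{poly}(v/\delta)$ (Vapnik & Chervonenkis, 1971). Take such a sample $\theta_1,\dots,\theta_M$ with $\delta=1/(6L)$. Then $\log M=O(\lambda^7N)$. Integrating over $a\in(0,L)$ and using (10),

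$$\frac1M\sum_j\Pr_{\theta_j}(\theta_j\in E_\tau)\ge\mathbb E_\tau\frac1M\sum_j\min\{\Lambda_{\theta_j}(\tau),L\}\,\mathbb 1\{\theta_j\in E_\tau\}\ge\frac12.$$

Let $\mathcal F$ consist of the reward functions of the typical $\theta_j$. Averaging over tapes shows that, for some member of $\mathcal F$, the learner never plays the optimal arm with probability at least $1/2$. Its expected regret there is at least $T$.

Finally, $\log|\mathcal X|=O(P+N\log N)$, so we may take $k=C\lambda^7N$. For large $N$, our choice of $c_0$ gives $T\le k^2$ and $m\ge k^{2-\beta}$. Lemma 4 gives $R^*=O(T\log N/\lambda)$. Undoing the rescaling and choosing $c$ small enough proves the theorem. ∎

## 5. Conclusion and Future Work

Under martingale noise with $\epsilon\le1$, every bounded reward class admits a nearly minimax learner whose memory is nearly linear in the description length of a hypothesis. With any higher moment, nearly quadratic memory can be necessary.

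Two questions remain open. Our reduction replays the base algorithm, so it saves storage but not computation, and it would be useful to know when both can be saved. We also do not know whether, for $\epsilon\le1$, the factor $\log|\mathcal F|$ in Theorem 1 is necessary against algorithms guaranteed only for i.i.d. rewards.
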